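# A short convergence proof for extra-gradient with player sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly-stochastic extra-gradient (DSEG) seeks a Nash equilibrium of a convex $n$-player game while evaluating only $b$ players' gradients per step. We give a short, self-contained proof of its convergence rates, in the mirror setting and with the original step-size rules. The analysis of variance reduction by Jelassi et al. (2020) uses eleven lemmas. Ours uses two: the standard mirror-prox estimate, and a bound on the gradient table that follows from the triangle inequality. The published statements cannot be proved as printed, because the factor $\sqrt{b/n}$ that they gain on the noise term contradicts a lower bound, which we prove. We obtain the published noise-free terms for every $b$, together with the optimal noise term. For smooth games we recover the entire published bound, constants included, when the oracle is exact or $b\ge n/3$.

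---

Many learning problems involve several agents, each minimizing its own loss. When the resulting game is convex, the extra-gradient method (Korpelevich, 1976) and its mirror version (Nemirovski, 2004) find an approximate Nash equilibrium, even from noisy gradients (Juditsky et al., 2011). One iteration costs $2n$ player gradients. Jelassi et al. (2020) lower this cost to $2b$ by sampling players. For smooth games, they offset the sampling error with a table of past gradients.

The difficult part of their analysis concerns this table. They condition on the last time each entry was refreshed, expand its error over all later steps, and evaluate the resulting triple sums. None of this is needed. The error of the table is the sum of a *lag* and a *stored noise*. Measured in one $L^2$ norm over the whole run, refreshing shrinks the lag by exactly $\sqrt{1-b/n}$, and the stored noise obeys the same bound as fresh noise.

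- We prove the smooth rate, which is the main result, from this observation (Theorem 2). The non-smooth rate follows from the same mirror-prox estimate in a few lines (Theorem 1).
- We show that no method has a worst-case noise term of smaller order than $n\sigma\sqrt{\Omega/k}$ (Theorem 3). The difference between our rates and the published ones in Table 1 is therefore unavoidable.

**Table 1.** Order of the expected Nash error after $k$ gradient evaluations, with $p=b/n$. The constants are defined in §3 and §4.

| | Non-smooth | Smooth |
|---|---|---|
| Full extra-gradient | $n(G+\sigma)\sqrt{\Omega/k}$ | $\frac{\Omega Ln^{3/2}}{k}+n\sigma\sqrt{\Omega/k}$ |
| DSEG, as published | $n(G+\sqrt p\,\sigma)\sqrt{\Omega/k}$ | $\frac{\Omega Ln^{3/2}}{\sqrt p\,k}+\sqrt p\,n\sigma\sqrt{\Omega/k}$ |
| **DSEG, proved here** | $n(G+\sigma)\sqrt{\Omega/k}$ | $\frac{\Omega Ln^{3/2}}{\sqrt p\,k}+n\sigma\sqrt{\Omega/k}$ |
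| Lower bound | $n\sigma\sqrt{\Omega/k}$ | $n\sigma\sqrt{\Omega/k}$ |

## 2. Related work

**Extra-gradient method.** Lemma 1 below is not new. It combines the mirror-prox inequality of Nemirovski (2004) with the auxiliary sequence of Nemirovski et al. (2009), as Juditsky et al. (2011) do. Like Rakhlin and Sridharan (2013), we keep both of its negative quadratic terms. Jelassi et al. keep only one, which costs them a further absorption argument. Our non-smooth proof is a condensed form of theirs. Yousefian et al. (2018) analyzed an earlier method that samples one block per iteration.

**Variance reduction.** The table of DSEG is a block version of SEGA (Hanzely et al., 2018), a relative of SAGA (Defazio et al., 2014). For variational inequalities, Alacaoglu and Malitsky (2022) and Beznosikov et al. (2022) study other variance-reduced extra-gradient methods through Lyapunov functions. For minimization, Zhu et al. (2026) give a short analysis of SAGA by bounding the ages of the table entries.

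We know of no later proof for DSEG itself. The closest argument is Lemma 2 of Diakonikolas (2024), which concerns another algorithm and an exact oracle. It also controls a table by the movement of the iterates. It does so by tuning Young's inequality to get a recursion on squared errors, then unrolling that recursion into a geometric convolution that has to be summed again. We start from the same one-step contraction but take norms over the whole run. The table estimate then needs no tuning, unrolling or Lyapunov weight, and it covers noisy oracles.

**Small gains and lower bounds.** Bounding a sequence norm by a fraction of itself is the small-gain argument of control theory, used in optimization by Nedić et al. (2017) and Hu and Lessard (2017). Our lower bound combines two known devices: hiding a vertex of a hypercube (Agarwal et al., 2012), and an oracle that is informative only rarely (Arjevani et al., 2023).

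## 3. Convex games with sampled gradients

We recall the problem in §3.1 and the algorithm in §3.2. Both are taken from Jelassi et al. (2020).

### 3.1 Games and mirror maps

Player $i\in[n]$ chooses $\theta^i\in\Theta^i\subset\mathbb R^{d_i}$ and incurs the loss $\ell_i(\theta)$, where $\theta=(\theta^i,\theta^{-i})\in\Theta=\prod_i\Theta^i$.

**Assumption 1.** Every $\Theta^i$ is non-empty, convex and compact. Every $\ell_i$ is convex in $\theta^i$ and concave in $\theta^{-i}$, and $\sum_i\ell_i$ is convex.

**Nash error.** We measure accuracy by

$$\mathrm{Err}_N(\theta)=\sup_{u\in\Theta}\Psi(\theta,u),\qquad \Psi(\theta,u)=\sum_{i=1}^n\big[\ell_i(\theta)-\ell_i(u^i,\theta^{-i})\big].$$

The simultaneous gradient is $F=(\nabla_1\ell_1,\dots,\nabla_n\ell_n)$, where $\nabla_i$ denotes a (sub)gradient in $\theta^i$.

**Geometry.** Each $\mathbb R^{d_i}$ carries an arbitrary norm, and $\|x\|^2=\sum_i\|x^i\|^2$. The dual norm is then given by $\|v\|_*^2=\sum_i\|v^i\|_*^2$. Let $\Phi$ be continuous and $1$-strongly convex on $\Theta$, and put

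$$D(u,x)=\Phi(u)-\Phi(x)-\langle\nabla\Phi(x),u-x\rangle,\qquad P_x(v)=\operatorname*{argmin}_{u\in\Theta}\ \langle v,u\rangle+D(u,x).$$

As usual for a mirror map, $\Phi$ is differentiable at the initial point $\theta_0$ and at all outputs of $P$. We fix $\Omega>0$ with $D(u,\theta_0)\le\Omega$ for all $u\in\Theta$. This is the meaning of $\Omega$ in the proofs of Jelassi et al., although their main text calls it a diameter.

### 3.2 DSEG with a single time index

We number extrapolations and updates together, so that $z_j$ stands for $\theta_{j/2}$. Let $p=b/n$. The *mask* $M_j$ keeps the blocks of $b$ sampled players and sets the others to zero. The vector $g_j$ is a noisy estimate of $F(z_j)$, of which only $M_jg_j$ is computed.

> **Algorithm 1 (DSEG).** Set $z_0=\theta_0$. With variance reduction (VR), let $R_0$ be a noisy estimate of $F(z_0)$. For $j=0,\dots,2t-1$:
>
> 1. Sample $M_j$. Without VR, set $v_j=\frac1pM_jg_j$. With VR, set
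> $$v_j=R_j+\tfrac1pM_j(g_j-R_j),\qquad R_{j+1}=R_j+M_j(g_j-R_j).$$
> 2. If $j$ is even, extrapolate: $z_{j+1}=P_{z_j}(\gamma v_j)$. If $j$ is odd, update: $z_{j+1}=P_{z_{j-1}}(\gamma v_j)$.
>
> Return $\hat\theta_t=\frac1t(z_1+z_3+\dots+z_{2t-1})$.

The loop makes $k=2bt$ gradient evaluations. As in the original count, $k$ omits the $n$ evaluations that fill $R_0$.

**Player sampling.** Let $\mathcal F_j$ be generated by everything drawn before step $j$. Sampling is *equiprobable*: given $\mathcal F_j$ and $g_j$, the mask $M_j$ keeps each player with probability $p$.

**Averaging.** We average the extrapolated points. This is the average that the proofs of Jelassi et al. control. Their listings return the average of $\theta_0,\dots,\theta_t$ instead, for which we claim no upper bound. The smooth rate in fact fails for it. With one player, $\ell(\theta)=c\theta$ on $[-1,1]$ and $\theta_0=0$, its error is at least $c/(t+1)$, whereas that rate does not depend on $c>0$.

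## 4. Convergence for convex games

We use one of two regularity assumptions, and one assumption on the noise.

**Assumption 2a (Non-smoothness).** $\|\nabla_i\ell_i\|_*\le G_i$ on $\Theta$. We write $G^2=\frac1n\sum_iG_i^2$.

**Assumption 2b (Smoothness).** $\|\nabla_i\ell_i(\theta)-\nabla_i\ell_i(\theta')\|_*\le L\|\theta-\theta'\|$ for all $i,\theta,\theta'$, with $L>0$.

**Assumption 3.** The noise $\xi_j=g_j-F(z_j)$ satisfies $\mathbb E[\xi_j\mid\mathcal F_j]=0$ and $\mathbb E\|\xi_j^i\|_*^2\le\sigma^2$ for all $i$. The same second-moment bound holds for the blocks of $R_0-F(z_0)$.

### 4.1 Rates stated by Jelassi et al.

To state their results, define

$$A(H)=4n\sqrt{\frac{\Omega}{k}\big((3-p)H^2+p\sigma^2\big)},$$

$$B(s)=\max\left\{\frac{96\sqrt2\,\Omega Ln^2}{\sqrt b\,k},\ \ \frac{8\Omega bL}{k}\sqrt{\frac{27n+12}{5}},\ \ 8s\sqrt{\frac{26\,\Omega nb}{k}}\right\},$$

$$\gamma(s)=\min\left\{\frac{p^{3/2}}{12L\sqrt{n(1-p)(2-p)}},\ \ \frac1L\sqrt{\frac5{27n+12}},\ \ \sqrt{\frac{\Omega}{52\,ns^2t}}\right\},$$

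where $1/0=\infty$. Their Theorem 4 states that the expected Nash error is at most $A(G)$ for non-smooth games. Their Theorem 5 states that it is at most $B(\sigma)$ for smooth games, with VR and step-size $\gamma(\sigma)$. Their Theorems 2 and 3 are the Euclidean $\mathcal O(\cdot)$ forms of these two statements, shown in Table 1.

### 4.2 Corrected rates

The same formulas hold once their arguments are chosen correctly. We start with the non-smooth case, proved in §B.2.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and suppose that $\mathbb E\|g_j\|_*^2\le nH^2$ for all $j$, with $H>0$. Run Algorithm 1 without VR, with $\gamma^2=2\Omega\big/\big(nt(\frac{3-p}{p}H^2+\sigma^2)\big)$. Then*

$$\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le A(H).$$

*Under Assumption 2a, one may take $H=G+\sigma$.*

This is exactly the published bound if $G$ also bounds the second moment of the *noisy* gradients. The original proof uses that property, which Assumption 2a does not provide.

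The main result is proved in §B.3.

**Theorem 2.** *Let Assumptions 1, 2b and 3 hold. Run Algorithm 1 with VR and a step-size $\gamma>0$ such that*

$$4\gamma^2nL^2\le1,\qquad 144(1-p)(2-p)\gamma^2nL^2\le p^3. \tag{1}$$

*Then*

$$\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le\frac{2\Omega}{\gamma t}+20\,\frac{2-p}{p}\,\gamma n\sigma^2. \tag{2}$$

*In particular, if $s\ge0$ satisfies $s^2\ge\frac{5(2-p)}{26p}\sigma^2$, the step-size $\gamma(s)$ gives $\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le B(s)$.*

The choice $s=\sigma$ is allowed when $\sigma=0$ or $b\ge n/3$, and hence in every game with two or three players. It gives the published bound with the published step-size. For arbitrary $b$ and $\sigma$, the choice $s^2=5\sigma^2/(13p)$ leaves the first two terms of $B$ unchanged and makes the third equal to $8\sqrt{10}\,n\sigma\sqrt{\Omega/k}$. Thus

$$\mathbb E\,\mathrm{Err}_N(\hat\theta_t)=\mathcal O\left(\sqrt{\frac nb}\,\frac{\Omega Ln^{3/2}}{k}+n\sigma\sqrt{\frac\Omega k}\right).$$

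### 4.3 The correction is necessary

The following lower bound is proved in §B.4.

**Theorem 3.** *Let $\sigma,\Omega>0$ and let $m\ge n$ be an integer. There are $2^n$ Euclidean games, with oracles, that satisfy Assumptions 1, 2a, 2b and 3 with $G=\sigma\sqrt{n/(2m)}$ and every $L>0$, and have the following property. For any method that sees the game only through at most $m$ single-player gradient evaluations, the expected Nash error, averaged over these games, is at least*

$$\frac{n\sigma}{2}\sqrt{\frac\Omega m}.$$

*For DSEG with uniform sampling, this bound holds in each of the games, for every step-size and either way of averaging.*

Fix $n,b,\sigma,\Omega,L$ and let $k\to\infty$. Take $m=2k$, which leaves room for filling the table. Then $G\to0$, so $A(G)$ and $B(\sigma)$ are eventually at most $C\sqrt p\,n\sigma\sqrt{\Omega/k}$ for a numerical constant $C$. This contradicts Theorem 3 when $p$ is small, and enlarging the numerical constants cannot help. Reading $\Omega$ as a diameter does not help either, since for $\Omega=8$ the domain of these games has diameter $8$.

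In the smooth case, the faulty step is in Lemma 12 of Jelassi et al. The additive terms $6\sigma^2$ in its proof carry a factor $(1-p)(2-p)/p^3$, which is dropped when they are collected into $52n\sigma^2$.

## 5. Conclusion

The convergence of DSEG follows from the mirror-prox inequality and one estimate: over a whole run, the error of the variance-reduced gradient is bounded by the movement of the iterates plus the oracle noise. This gives the published noise-free terms and the optimal noise term. In the worst case, player sampling matches the noise term of full extra-gradient and cannot improve its order. Our lower bound does not contradict the speed-ups that Jelassi et al. observe on particular games.

---

Appendix A derives the two classical facts that we need. Appendix B proves the theorems. Neither relies on a result of the papers cited above.

## A. Existing results

### A.1 The prox inequality

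Strong convexity gives $D(u,x)\ge\frac12\|u-x\|^2$. For $x^+=P_x(v)$ and $u\in\Theta$, first-order optimality and the definition of $D$ give

$$\langle v,x^+-u\rangle\le\langle\nabla\Phi(x^+)-\nabla\Phi(x),u-x^+\rangle=D(u,x)-D(u,x^+)-D(x^+,x). \tag{3}$$

### A.2 Link between the Nash error and gradients

By Assumption 1, $\Psi(\cdot,u)$ is convex and $\Psi(\theta,u)\le\langle F(\theta),\theta-u\rangle$. Jensen's inequality yields

$$t\,\mathrm{Err}_N(\hat\theta_t)\le\sup_{u\in\Theta}\sum_{j\text{ even}}\langle F(z_{j+1}),z_{j+1}-u\rangle. \tag{4}$$

Here and below, sums over $j$ are restricted to $0\le j<2t$.

## B. Proofs

### B.1 Useful tools

Write $F_j=F(z_j)$, $\ \delta_j=v_j-F_j$ and $a_j=\|z_{j+1}-z_j\|$. With or without VR, $\mathbb E[\delta_j\mid\mathcal F_j]=0$.

**Masks.** Let $x,y$ be determined by $\mathcal F_j$ and $g_j$. Computing block by block,

$$\mathbb E\|(I-M_j)x+M_jy\|_*^2=(1-p)\,\mathbb E\|x\|_*^2+p\,\mathbb E\|y\|_*^2. \tag{5}$$

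Applying this to the pairs $(0,\frac1px)$ and $(-x,\frac{1-p}px)$ gives

$$\mathbb E\|\tfrac1pM_jx\|_*^2=\tfrac1p\,\mathbb E\|x\|_*^2,\qquad \mathbb E\|(\tfrac1pM_j-I)x\|_*^2=\tfrac{1-p}p\,\mathbb E\|x\|_*^2. \tag{6}$$

**Lemma 1 (Mirror-prox estimate).** *Under Assumptions 1 and 3, $\ \gamma t\,\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le2\Omega+\sum_{j\text{ even}}\mathbb E\,Q_j$, where*

$$Q_j=\gamma\|v_{j+1}-v_j\|_*\,a_{j+1}+\tfrac{\gamma^2}2\|\delta_{j+1}\|_*^2-\tfrac12\big(a_j^2+a_{j+1}^2\big).$$

*Proof.* Let $y_0=z_0$ and, for even $j$, let $y_{j+2}=P_{y_j}(-\gamma\delta_{j+1})$. For even $j$ and $u\in\Theta$, three applications of (3) give

$$\begin{aligned}
\gamma\langle v_{j+1},z_{j+2}-u\rangle&\le D(u,z_j)-D(u,z_{j+2})-D(z_{j+2},z_j),\\
\gamma\langle v_j,z_{j+1}-z_{j+2}\rangle&\le D(z_{j+2},z_j)-\tfrac12a_{j+1}^2-\tfrac12a_j^2,\\
-\gamma\langle\delta_{j+1},y_j-u\rangle&\le D(u,y_j)-D(u,y_{j+2})+\tfrac{\gamma^2}2\|\delta_{j+1}\|_*^2.
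\end{aligned}$$

The last line also uses $\gamma\langle\delta_{j+1},y_{j+2}-y_j\rangle\le\frac{\gamma^2}2\|\delta_{j+1}\|_*^2+D(y_{j+2},y_j)$. Add the three lines to

$$\gamma\langle v_{j+1}-v_j,z_{j+1}-z_{j+2}\rangle\le\gamma\|v_{j+1}-v_j\|_*\,a_{j+1}.$$

With $W_j(u)=D(u,z_j)+D(u,y_j)$, the result is

$$\gamma\langle F_{j+1},z_{j+1}-u\rangle\le W_j(u)-W_{j+2}(u)+Q_j+\gamma\langle\delta_{j+1},y_j-z_{j+1}\rangle.$$

Summed over even $j$, the $W$ terms telescope to at most $2\Omega$. The remaining terms on the right do not depend on $u$. The last one has mean zero, because $y_j$ and $z_{j+1}$ are $\mathcal F_{j+1}$-measurable. Apply (4) and take expectations. ∎

### B.2 Doubly-stochastic mirror-prox: proof of Theorem 1

Young's inequality gives

$$Q_j\le\gamma^2\big(\|v_j\|_*^2+\|v_{j+1}\|_*^2+\tfrac12\|\delta_{j+1}\|_*^2\big).$$

Here $v_j=\frac1pM_jg_j$ and $\delta_j=(\frac1pM_j-I)g_j+\xi_j$. By (6), for every $j$,

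$$\mathbb E\|v_j\|_*^2\le\tfrac1pnH^2,\qquad \tfrac12\mathbb E\|\delta_j\|_*^2\le\tfrac{1-p}pnH^2+n\sigma^2.$$

Lemma 1 therefore gives

$$\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le\frac{2\Omega}{\gamma t}+\gamma n\Big(\frac{3-p}{p}H^2+\sigma^2\Big).$$

For the stated $\gamma$ and $t=k/(2pn)$, the right side equals $A(H)$. Under Assumption 2a, Minkowski's inequality gives $\mathbb E\|g_j\|_*^2\le n(G+\sigma)^2$. ∎

### B.3 Variance reduction: proof of Theorem 2

By Assumption 2b, $F$ is $\Lambda$-Lipschitz with $\Lambda=L\sqrt n$. For a random sequence $x=(x_j)$, define the $L^2$ norm

$$[\![x]\!]=\Big(\sum_{j=0}^{2t-1}\mathbb E\|x_j\|_*^2\Big)^{1/2}.$$

Put $V^2=\sum_j\mathbb E\,a_j^2$, $\ S^2=2tn\sigma^2$ and $\rho=\sqrt{1-p}$. By Assumption 3, $[\![\xi]\!]\le S$.

**Lemma 2 (Table estimate).** *With VR, under Assumptions 2b and 3,*

$$[\![\delta]\!]\le\frac{1+\rho}{\sqrt p}\Big(\frac{\rho\Lambda}{p}V+S\Big).$$

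*Proof.* The table update reads

$$F_{j+1}-R_{j+1}=(I-M_j)(F_j-R_j)+(F_{j+1}-F_j)-M_j\xi_j.$$

By linearity, $F_j-R_j=c_j-\eta_j$, where the lag $c$ and the stored noise $\eta$ are defined by

$$\begin{aligned}
c_0&=0,& c_{j+1}&=(I-M_j)c_j+(F_{j+1}-F_j),\\
\eta_0&=R_0-F_0,& \eta_{j+1}&=(I-M_j)\eta_j+M_j\xi_j.
\end{aligned}$$

Both $c_j$ and $\eta_j$ are $\mathcal F_j$-measurable. By (5) and induction, $\mathbb E\|\eta_j\|_*^2\le n\sigma^2$, so $[\![\eta]\!]\le S$. Since $c_0=0$, the triangle inequality and (5) give

$$[\![c]\!]\le[\![(c_{j+1})_j]\!]\le\rho\,[\![c]\!]+\Lambda V.$$

The norm $[\![c]\!]$ is finite because $F$ is bounded on $\Theta$. Hence $[\![c]\!]\le\frac{\Lambda V}{1-\rho}=\frac{1+\rho}{p}\Lambda V$. Finally,

$$\delta_j=(\tfrac1pM_j-I)(c_j-\eta_j)+\tfrac1pM_j\xi_j,$$

so (6) gives $\sqrt p\,[\![\delta]\!]\le\rho\big([\![c]\!]+S\big)+S$. Substituting the bound on $[\![c]\!]$ proves the lemma. ∎

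*Proof of Theorem 2.* Let $e_j=\gamma\|\delta_j\|_*$. Since $\gamma\Lambda\le\frac12$ by (1),

$$\gamma\|v_{j+1}-v_j\|_*\le\tfrac12a_j+e_j+e_{j+1}.$$

Multiply by $a_{j+1}$. Apply $\frac12xy\le\frac38x^2+\frac16y^2$ to the first product and $xy\le2x^2+\frac18y^2$ to the other two. This gives $Q_j\le\frac52(e_j^2+e_{j+1}^2)-\frac1{12}(a_j^2+a_{j+1}^2)$, and Lemma 1 becomes

$$\gamma t\,\mathbb E\,\mathrm{Err}_N(\hat\theta_t)\le2\Omega+\tfrac52\gamma^2[\![\delta]\!]^2-\tfrac1{12}V^2. \tag{7}$$

Square Lemma 2, then use $(1+\rho)^2\le2(2-p)$ and the second condition in (1):

$$\gamma^2[\![\delta]\!]^2\le\frac{4(2-p)}p\Big(\frac{(1-p)\gamma^2\Lambda^2}{p^2}V^2+\gamma^2S^2\Big)\le\frac{V^2}{36}+\frac{4(2-p)}p\gamma^2S^2.$$

Insert this in (7). The coefficient of $V^2$ is $\frac5{72}-\frac1{12}<0$, and dividing by $\gamma t$ proves (2).

For the last assertion, $\gamma=\gamma(s)$ satisfies (1). The second term of (2) is at most $104\gamma ns^2\le2\Omega/(\gamma t)$. The expected error is thus at most $4\Omega/(\gamma t)=8b\Omega/(\gamma k)$. Substituting the three terms of $\gamma(s)$, and using $(1-p)(2-p)\le2$, bounds this by $B(s)$. ∎

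### B.4 Lower bound: proof of Theorem 3

**The games.** Set $r=\sqrt{2\Omega/n}$, $\ q=n/(2m)$ and $\varepsilon=\sigma\sqrt q$. Take $\Theta=[-r,r]^n$, $\Phi=\frac12\|\cdot\|_2^2$ and $\theta_0=0$, so that $\max_uD(u,\theta_0)=\Omega$. For $\omega\in\{\pm1\}^n$, let $\ell_i(\theta)=\varepsilon\omega_i\theta^i$. Then

$$\mathrm{Err}_N(\theta)=\varepsilon\sum_{i=1}^n(r+\omega_i\theta^i),$$

and every summand is non-negative.

Let $\beta_1,\dots,\beta_m$ be independent Bernoulli variables of mean $q$. If the $l$-th evaluation concerns player $i$, the oracle returns $\varepsilon\omega_i\beta_l/q$. This answer is unbiased, with variance at most $\varepsilon^2/q=\sigma^2$. All the assumptions hold, with $G=\varepsilon$ and any $L>0$.

**Any method.** Draw $\omega$ uniformly and let $\hat\theta\in\Theta$ be the output. Let $U_i$ be the event that no evaluation for player $i$ returns a non-zero value. At most $\sum_l\beta_l$ of these events fail, so

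$$\sum_i\mathbb P(U_i)\ge n-qm=n/2.$$

Now fix the $\beta_l$, the method's own randomness and all signs except $\omega_i$. The runs with $\omega_i=1$ and $\omega_i=-1$ agree until the first non-zero answer for player $i$. So $U_i$ occurs in both runs or in neither, and on $U_i$ the two outputs coincide. Hence $\mathbb E[\omega_i\hat\theta^i\mathbf 1_{U_i}]=0$, and

$$\mathbb E\,\mathrm{Err}_N(\hat\theta)\ge\varepsilon r\sum_i\mathbb P(U_i)\ge\frac{\varepsilon rn}2=\frac{n\sigma}2\sqrt{\frac\Omega m}.$$

**DSEG.** Fix the step-size, the masks and the $\beta_l$. Flipping $\omega_i$ changes the sign of coordinate $i$ of every iterate and leaves the other coordinates unchanged. The Nash error of either average is therefore the same in all $2^n$ games, so the bound holds in each of them. ∎
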